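# ON THE CHOICE OF THE APEX IN CONICAL AND PRISMATIC ALGORITHMS FOR D.C. PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Thoai's conical algorithm for d.c. programs in $\mathbb R^n$ has a free parameter, the height of the apex of its cones. Infinite height gives the prismatic algorithm. We show that this parameter can change the least possible number of iterations from polynomial to exponential, in either direction. For all large $n$ we construct two piecewise linear programs over a simplex. Suitably chosen radial divisions solve the first in $O(n^3)$ iterations from a finite apex, while the prismatic algorithm needs $2^{\Omega(n)}$. They solve the second in $O(n^2)$ prismatic iterations, while every apex over the given starting point, up to a prescribed height, needs $2^{\Omega(n)}$. The lower bounds hold for all sufficiently small tolerances, for all division and cutting rules, and even for overlapping covers. For such covers the exponential order is sharp.*

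**Key words.** D.c. programming, conical algorithm, prismatic algorithm, radial division, lower bounds, expander graphs.

## 1. INTRODUCTION

Conical algorithms go back to Tuy [14]. Horst, Thoai and Benson [7] combined them with outer approximation, and Thoai [13] applied this combination to the d.c. program

$$(P)\qquad \gamma^*=\min\{f(x)-g(x):x\in F\}. \tag{1.1}$$

Here $f,g$ are finite convex functions on $\mathbb R^n$, the set $F$ is compact and convex, and a point $x^0\in\operatorname{int}F$ is given. His method minimizes the concave function $\varphi(x,t)=t-g(x)$ over

$$D=\{(x,t):x\in F,\ t\ge f(x)\}. \tag{1.2}$$

One chooses a simplex $S_0\supset F$, puts $\bar t=\max_{S_0}f$, and places an apex at $z^0=(x^0,t_0)$, where $t_0>\bar t$. The starting cone $K_0$ consists of the rays from $z^0$ through $S_0\times\{\bar t\}$.

The height $t_0$ is left open. It is observed in [13] that $t_0=\infty$ gives the prismatic algorithm of Horst, Phong, Thoai and de Vries [6]. The experiments in [13] use $t_0=\bar t+800n$, with the comment that this choice affects the speed. We ask how large the effect can be, and whether better divisions or better cuts can make up for a poor apex.

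For every $H>0$ and all large $n$ we give two examples, each with its own $x^0$ and $S_0$.

- In the first, the height $\bar t+H$ allows exact termination after $O(n^3)$ iterations. All sufficiently great heights, including $\infty$, require $2^{\Omega(n)}$ iterations.
- In the second, the height $\infty$ allows exact termination after $O(n^2)$ iterations. All heights in $(\bar t,\bar t+H]$ require $2^{\Omega(n)}$ iterations.

The short runs use division points chosen for the example. The lower bounds apply to every choice of divisions and cuts, at every tolerance below a positive threshold depending on the example. Thus no rule of the form $t_0=\bar t+H(n)$ or $t_0=\infty$ stays within a polynomial of the best apex, however the other rules are improved.

Later work on conical algorithms, notably by Locatelli [10], Jaumard and Meyer [8], and Kuno and Ishihama [9], proves convergence of particular division rules for a fixed apex. Pirani [11] studies how the cost of cutting plane models depends on the d.c. decomposition. We know of no earlier result separating two apexes, or separating the conical from the prismatic algorithm.

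Our main tool is a pair of nested simplices whose difference cannot be written as a union of fewer than exponentially many simplices. Lower bounds for decomposing nonconvex polyhedra are classical in dimension three (Chazelle [2]), and a hyperplane section of a simplex can require an exponential triangulation (see [3]). Here both nested sets must themselves be simplices. The choice of the inner one was suggested by the prime nonnegative matrices of Richman and Schneider [12]. Its analysis uses an expander estimate from sparse recovery, due to Berinde et al. [1].

Section 2 translates iteration counts into a covering problem. Sections 3 and 4 contain the geometric tools, and Sections 5 and 6 the two examples. Section 7 gives an upper bound for the cost of moving the apex.

## 2. DELETABLE CONES

By *the algorithm* we mean Algorithm 1 of [13] with the starting cone $K_0$. Its cones have apex $z^0$ and $n+1$ linearly independent edge directions. A *radial division* at a direction in a cone produces one child for each edge having a positive coefficient in that direction. In this child, the new direction replaces that edge. Radial divisions of simplices are defined in the same way, using barycentric coordinates.

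We recall the bound for a cone $K$. Let $\gamma$ be the best value known and $P\supset D$ the current polyhedron. The point where the $j$-th edge leaves $D$ is pushed along the edge as long as $\varphi\ge\gamma$, subject to a step limit $\theta_1$. Call the result $\bar z^j$. If $P\cap K\subset[z^0,\bar z^1,\dots,\bar z^{n+1}]$, the bound is $\gamma$. Otherwise this simplex is dilated from $z^0$ until it contains $P\cap K$, and the bound is the least value of $\varphi$ at its new vertices. A cone may also inherit the bound of its parent.

For $t_0=\infty$, a "cone" is a prism $S\times\mathbb R$ over an $n$-simplex $S$. Its bound is the smaller of $\gamma$ and the infimum of $t-g_S(x)$ over $P\cap(S\times\mathbb R)$. Here $g_S$ is the affine function that agrees with $g$ at the vertices of $S$.

Let $\varepsilon\ge0$. A cone $K$ is called **$\varepsilon$-deletable** if its edges carry *base points* $(w^j,t_j)$, $j=1,\dots,n+1$, such that

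$$t_j-g(w^j)\ge\gamma^*-\varepsilon,\qquad D\cap K\subset[z^0,(w^1,t_1),\dots,(w^{n+1},t_{n+1})]. \tag{2.1}$$

For a prism, the inclusion means that $D\cap K$ lies on or above the simplex of base points. An **$\varepsilon$-cover** is a finite family of $\varepsilon$-deletable cones with a common apex whose union contains the graph of $f$ over $F$. Its members may overlap and may extend outside $K_0$.

**Proposition 1.** *a) If the lower bound of the algorithm is at least $\gamma^*-\varepsilon$ after $N$ radial divisions, then there is an $\varepsilon$-cover with at most $1+nN$ members.*

*b) Let $D$ be polyhedral and $x^0$ optimal. Suppose that $N$ radial divisions split $K_0$ into $0$-deletable cones. Then the algorithm, using these division points, $P=D$ and a sufficiently large $\theta_1$, stops after at most $N$ divisions.*

*Proof.* a) There are at most $1+nN$ current cones. They cover $K_0$, which contains the graph. Replace each by the ancestor, possibly itself, at which its bound was computed. That computation supplies the base points.

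b) We have $\gamma=\gamma^*$ from the start. For large $\theta_1$, the points $\bar z^j$ of a final cone lie at or beyond its base points, so its bound is $\gamma$. The same conclusion is immediate for a final prism. Hence no final cone is divided. □

We shall use two further observations. First, the simplex of base points in (2.1) misses $\operatorname{int}D$, since a ray through an interior point of $D$ can be prolonged inside $D$. By separation there is a nonconstant affine function

$$h(x,t)=k(x)+\kappa t,\qquad \kappa\ge0,\qquad h\ge0\text{ on }D,\qquad h(w^j,t_j)\le0\ \text{ for all }j. \tag{2.2}$$

Second, let $\ell$ be linear and $\sigma>0$. Replacing $f,g$ by $\sigma(f-\ell),\sigma(g-\ell)$ amounts to applying the map

$$(x,t)\mapsto\bigl(x,\sigma(t-\ell(x))\bigr). \tag{2.3}$$

This map preserves prisms and radial divisions, and sends $\varepsilon$-covers to $\sigma\varepsilon$-covers.

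## 3. TWO NESTED CONES

Write
$$O=\mathbb R^n_+,\qquad s(x)=\sum_i x_i,\qquad \Delta=[e^1,\dots,e^n],\qquad c=(1/n,\dots,1/n).$$
Distances are measured in the $\ell_1$-norm. A *simplicial cone* in $\mathbb R^n$ has $n$ linearly independent generators.

Put $r=124$. We use the following standard fact [5, Theorem 4.16]. There is $\beta\in(0,1]$ such that, for all large $n$, some $r$-regular bipartite graph with $n$ vertices on each side has this property: every set of $q\le\beta n$ left vertices has at least $(r-2)q$ adjacent vertices.

Regard the right vertices as *blocks* $N_1,\dots,N_n\subset\{1,\dots,n\}$. A regular bipartite graph has a perfect matching, so we may assume $j\in N_j$. Let $A_0$ have the indicator vectors of the blocks as its columns. Choose $\mu\in(0,1)$ such that

$$A=(A_0+\mu\,\mathrm{Id})/(r+\mu)$$

is nonsingular. This matrix is doubly stochastic. Denote its columns by $a^1,\dots,a^n$, and put

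$$Z=AO\subset O,\qquad \zeta(x)=A^{-1}x.$$

Note that $\zeta(c)=c$ and $s(\zeta(x))=s(x)$.

Two distinct indices are *neighbours* if some block contains both. By expansion, they share at most four blocks. A nonempty index set $J$ is *scattered* if every index has at most one neighbour in $J$. For such a set,

$$\text{every index }i\text{ lies in at least }r-4\text{ blocks that miss }J\setminus\{i\}. \tag{3.1}$$

For $k\in\mathbb R^n$, let $k^+(U)$ and $k^-(U)$ be the sums over $i\in U$ of $\max(k_i,0)$ and $\max(-k_i,0)$, respectively. Put $m=\lfloor\beta n/3\rfloor$.

**Proposition 2.** *Let $J$ be scattered, let $I$ be its complement, and let $U\subset I$ have at most $m$ elements. Suppose that $k\cdot a^j\ge0$ for all $j$ and*

$$k^+(I)\le2k^-(I),\qquad k^+(I\setminus U)\le2k^-(U). \tag{3.2}$$

*Then $k\ge0$.*

*Proof.* Put $\Lambda=\sum_{i\in I}|k_i|$. Let $V_0$ consist of the $m$ indices of $I$ with largest $|k_i|$, or of all of $I$ if $|I|<m$. Add $V_0$ to $U$. Then (3.2) still holds, and $|U|\le2m$.

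An *incidence* is a pair $(i,N_j)$ with $i\in I\cap N_j$, and its weight is $|k_i|$. Order $U$ by decreasing $|k_i|$. In a block meeting $U$, call the incidence of the first element of $U$ *leading*. Following [1], we bound the weight of the other incidences in these blocks.

By expansion, the first $q$ elements of $U$ have at most $2q$ nonleading incidences. Summation by parts shows that the nonleading incidences of $U$ weigh at most $2\Lambda$ in total.

Next split $I\setminus U$, in decreasing order of $|k_i|$, into groups $V_1,V_2,\dots$ of size $m$, the last possibly smaller. Expansion of $U\cup V_l$ shows that at most $2|U\cup V_l|\le6m$ incidences of $V_l$ lie in blocks meeting $U$. Each weighs at most the average of $|k_i|$ over $V_{l-1}$. So the incidences of $I\setminus U$ in blocks meeting $U$ weigh at most $6\Lambda$.

Now consider only the blocks contained in $I$. Every index of $I$ lies in at least $r-4$ of them. Each satisfies $\sum_{i\in N_j}k_i\ge-|k_j|$, and these error terms $|k_j|$ add up to at most $\Lambda$.

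The weight of a negative leading incidence is therefore at most the positive nonleading weight in its block plus the error term. Adding the negative nonleading incidences, we obtain

$$(r-4)\,k^-(U)\le(2+6+1)\Lambda.$$

Summing instead over the blocks in $I$ that miss $U$ gives

$$(r-4)\,k^-(I\setminus U)-6\Lambda\le r\,k^+(I\setminus U)+\Lambda\le2r\,k^-(U)+\Lambda.$$

Thus $k^-(U)\le0.075\Lambda$ and $k^-(I\setminus U)\le0.214\Lambda$. By (3.2), $\Lambda\le3k^-(I)\le0.867\Lambda$, so $k$ vanishes on $I$.

Finally, for $i\in J$ take a block that contains $i$ and no other element of $J$. Its inequality gives $k_i\ge0$. □

**Proposition 3.** *There is an absolute constant $\alpha>0$ such that the following holds for all large $n$. If simplicial cones contained in $O$, with interiors disjoint from $Z$, cover $O\setminus Z$, then their number is at least $\exp(2\alpha n)$.*

*Proof.* Consider a finite cover. For a scattered set $J$ with complement $I$, put

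$$Y_J=\{y:\ y_i=0\ (i\in J),\quad 1\le y_i\le2\ (i\in I)\}.$$

Say that a cone *serves* $J$ if it contains a subset of $Y_J$ of positive $|I|$-dimensional measure. By (3.1), fewer than $|I|$ columns of $A$ vanish on $J$. Hence $Z\cap Y_J$ has measure zero, and some member of the cover serves $J$.

Let $BO$ be a member, where $B\ge0$ is nonsingular. Order its columns $B^j$ so that the diagonal is positive. Choose $k\ne0$ with $k\cdot a^j\ge0$ and $k\cdot B^j\le0$ for all $j$. Since $BO$ contains a strictly positive vector, $k$ has a negative entry.

Suppose that $BO$ serves $J$. Then at least $|I|$ of its columns vanish on $J$. These must be the columns indexed by $I$, so

$$B_{ij}=0\qquad(i\in J,\ j\in I). \tag{3.3}$$

Put
$$U(J)=\{i\in I:\ B_{ij}>0\text{ for some }j\in I\setminus\{i\}\},$$
and take a point $y=\sum_{j\in I}\lambda_jB^j$ of $Y_J$ with $\lambda\ge0$. The inequality $k\cdot y\le0$ gives the first part of (3.2).

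For $j\in I\setminus U(J)$ we have $y_j=\lambda_jB_{jj}$, and all other nonzero entries of $B^j$ lie in rows from $U(J)$. Hence

$$y_j\max(k_j,0)\le\sum_{i\in U(J)}\lambda_jB_{ij}\max(-k_i,0).$$

Summing over these $j$ gives the second part of (3.2) with $U=U(J)$. Since $k$ has a negative entry, Proposition 2 forces

$$|U(J)|>m. \tag{3.4}$$

Now choose $J$ at random, including each index independently with probability $p=\beta/(50r^4)$. We claim that, for fixed $B$, conditions (3.3) and (3.4) hold together with probability at most $\exp(-pm/8)$.

Join $i\ne j$ if $B_{ij}>0$ or $B_{ji}>0$, and take a maximal matching of this graph. Each of its edges violates (3.3), independently, with probability at least $p(1-p)\ge p/2$. This proves the claim if the matching has at least $m/4$ edges.

Otherwise its vertex set $V$ has fewer than $m/2$ elements and meets every edge of the graph. Condition on $J\cap V$. This determines the set

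$$U'=\{i\notin V:\ B_{ij}>0\text{ for some }j\in V\setminus J\}\ \supset\ U(J)\setminus V.$$

Condition (3.4) requires $|U'|>m/2$, while (3.3) requires $J\cap U'=\emptyset$. The conditional probability is thus at most $\exp(-pm/2)$, and the claim follows.

A given index has two or more neighbours in $J$ with probability at most $r^4p^2/2$. By Harris's inequality [4], decreasing events in a product space are positively correlated. So $J$ is scattered with probability at least

$$(1-r^4p^2/2)^n-(1-p)^n\ge\tfrac12\exp(-p\beta n/50)$$

for large $n$. Since $pm/8\ge p\beta n/25$ for large $n$, the cover has at least $\frac12\exp(p\beta n/50)$ members. We may take $\alpha=p\beta/200$. □

We need this result with a margin. For $0<\eta<1/n$, put

$$O_\eta=\{x:x_i\ge\eta s(x)\ \forall i\},\qquad Z_\eta=\{x:\zeta_i(x)\ge\eta s(x)\ \forall i\}.$$

These are simplicial cones. We have $Z_\eta\subset O_\eta$ because $A$ is doubly stochastic.

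**Proposition 4.** *For every large $n$ there is $\eta\in(0,1/n)$ with the following property. If simplicial cones contained in $O$, with interiors disjoint from $Z_\eta$, cover $O_\eta\setminus Z$, then their number is at least $\exp(2\alpha n)$.*

*Proof.* Otherwise there are smaller covers for a sequence $\eta\to0$. Normalize the generators to lie in $\Delta$, and for each cone choose a unit vector separating it from $Z_\eta$. Along a subsequence, the number of cones is constant and all these vectors converge.

The limit cones cover $\operatorname{int}O\setminus Z$. Those of full dimension cover a dense subset of it and, being closed, cover $O\setminus Z$. The limiting separating vectors show that their interiors miss $Z$. This contradicts Proposition 3. □

From now on $\eta$ has this value. We shall discard lower-dimensional members of finite closed covers in the same way several times below.

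## 4. ISOLATING A SIMPLEX BY RADIAL DIVISIONS

By Proposition 3, few radial divisions cannot isolate $Z$ inside $O$. Each of these cones, however, is easily isolated inside a much wider cone.

**Proposition 5.** *Let $S,S'$ be $d$-simplices in $\mathbb R^d$, $d\ge2$, with the origin in their interiors. For all sufficiently large $b$, some $O(d^2)$ radial divisions of $bS$ produce a partition having $S'$ as a member.*

*Proof.* Call $(v^0;v^1,\dots,v^d)$ a *frame* if $v^1,\dots,v^d$ is a basis and $-v^0$ is interior to the cone it generates. The vertices of $S$ form a frame, and so do those of $S'$.

Suppose that two frames differ in one vector, and that a simplex has its vertices on the rays of the first. Divide it at a small positive multiple of the new vector. One child has its vertices on the rays of the second frame.

If a basis is changed by $v^i\mapsto v^i+\sigma v^j$, where $j\ne i$ and $\sigma\in\mathbb R$, the old and new cones have a common interior point. So two divisions carry out this change: one replaces $v^0$ by the negative of that point, and the next replaces $v^i$.

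Order the vertices of $S'$ so that the two bases are equally oriented. By Gaussian elimination, $O(d^2)$ such changes transform one basis into the other, up to positive factors. One more division adjusts $v^0$.

We have now obtained from $S$ a simplex with vertices on the rays through the vertices of $S'$. For every large $b$, another $d+1$ divisions along these rays produce $b^{-1}S'$. Multiply everything by $b$. □

Apply this in the hyperplane $s=1$, with origin $c$. Fix $b>1$ so large that each of the simplices

$$\Delta,\qquad Z\cap\Delta,\qquad Z_{\eta/3}\cap\Delta$$

can be isolated by $O(n^2)$ divisions of

$$W=[q^1,\dots,q^n],\qquad q^i=c+b(e^i-c). \tag{4.1}$$

A division of $W$ also divides a pyramid over $W$, with all children keeping its tip. Two pyramids on opposite sides of $W$ can be divided independently. Both examples exploit this freedom.

## 5. AN EXAMPLE IN FAVOUR OF THE CONICAL ALGORITHM

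**Theorem 1.** *For every sufficiently large $n$ and every $H>0$ there are a program $(P)$, with $F$ a simplex and $f,g$ piecewise linear, data $x^0,S_0$, and numbers $\varepsilon>0$ and $t^*<\infty$ with the following properties.*

*a) With $t_0=\bar t+H$, the algorithm has a run that terminates exactly after $O(n^3)$ radial divisions.*

*b) For $t^*\le t_0\le\infty$, every $\varepsilon$-cover has at least $\exp(\alpha n)$ members.*

*Proof.* We first construct the program up to a transformation (2.3). The simplex $Q=[-c,e^1,\dots,e^n]$ has the origin in its interior. Choose $\delta\in(0,1)$ with $\delta W\subset Q$, and put $M=2/(\eta\delta)$. For $L\ge1$, define

$$F=O_\eta\cap\{s\le1\},\qquad f(x)=M\max\bigl\{0,\ \max_i(\eta s(x)-\zeta_i(x))\bigr\},$$

$$g(x)=\tfrac12\operatorname{dist}(x,Z)+L\operatorname{dist}(x,Q). \tag{5.1}$$

We have $F\subset Q$ and $x+(nf(x)/M)c\in Z$ for $x\in F$. Hence $g\le f$ on $F$. Both functions vanish on $F\cap Z_\eta$, so $\gamma^*=0$.

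*The lower bound.* We claim that, for large $L$, every $(1/L)$-cover with any $x^0\in\operatorname{int}F$ and any $t_0\in[L,\infty]$ has at least $\exp(2\alpha n)$ members.

Suppose that smaller covers exist for a sequence $L\to\infty$. Number their members, and normalize the coefficient vector of each function (2.2) to have norm one. Pass to a subsequence along which the number of members is constant, these functions converge, and each $w^j$ either converges to a point of $Q$ or stays bounded away from $Q$. In the first case, call the limit a *limit vertex* of its member.

Since $t_j\ge L\operatorname{dist}(w^j,Q)-1/L$, weights $\lambda_j\in[0,1]$ satisfy

$$\sum_j\lambda_jt_j\text{ bounded above}\quad\Longrightarrow\quad\lambda_j\to0,\ \ \lambda_jw^j\to0\ \text{ for each }w^j\text{ of the second kind}. \tag{5.2}$$

Fix $x\in F$. The point $(x,f(x))$ lies in the member with some fixed number for infinitely many $L$. Write it as a convex combination according to (2.1). The weight of the apex is at most $(f(x)+1)/L$, and $\sum_j\lambda_jt_j\le f(x)$. For a prism the last inequality holds with no apex term. By (5.2), $x$ lies in the convex hull of the limit vertices of that member.

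So these hulls cover $F$. For each hull, the limit $k(x)+\kappa t$ of (2.2) satisfies

$$k\ge0\text{ on }Z_\eta\cap\{s\le1\},\qquad k(w)\le-\tfrac{\kappa}{2}\operatorname{dist}(w,Z)\ \text{ at each limit vertex }w.$$

If $k\equiv0$, then $\kappa>0$ and the hull lies in $Z$. Discard these hulls and those of lower dimension. There remain $n$-simplices in $Q$ that cover $F\setminus Z$ and have interiors disjoint from $Z_\eta$.

Those of their facets which lie in $Q\cap\{s=1\}=\Delta$ cover $(O_\eta\setminus Z)\cap\Delta$. A relative interior point of such a facet is not in $Z_\eta$, because a slightly smaller multiple of it is interior to the simplex. The cones over these facets contradict Proposition 4. This proves the claim, and we fix $L$.

*The starting cone.* Choose

$$R_0>\max_W\max\{f,2g\},\qquad R>4bR_0/\eta,$$

and put $R_1=R$ and $R_2=\dots=R_n=R_0$. For small $\omega>0$, let

$$x^0=\omega c,\qquad z^0=(x^0,1),\qquad p^i=q^i+\omega(1+R_i)c,\qquad S_0=[0,p^1,\dots,p^n].$$

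Let $\ell$ be the linear function with $\ell(p^i)=1+R_i$. Take $\omega$ so small that $S_0\supset F$, $\ell(x^0)<1$, and

$$(L+\tfrac12)\omega\le\tfrac12,\qquad \omega(1+R)\le\eta\delta/2. \tag{5.3}$$

The point $x^0$ is interior to $F$ and optimal. As $f$ is sublinear and $f(c)=0$, we have $f(p^i)\le f(q^i)<\ell(p^i)$. Thus $\max_{S_0}(f-\ell)=0$.

After the map (2.3) with $\sigma=H/(1-\ell(x^0))$, we therefore have $\bar t=0$ and $t_0=H$. The transformed program is the program of the theorem, and b) follows from the claim. Before the transformation, its starting cone $K_0$ has edges through $(0,0)$ and the points $(p^i,1+R_i)$. It remains to divide this cone into $0$-deletable cones.

*The short run.* Use coordinates $(y,t)$ with $x=y+\omega tc$. The apex becomes $(0,1)$, and the edge directions become

$$d=(0,-1),\qquad v^i=(q^i,R_i).$$

On $D\cap K_0$ we have $0\le s(y)\le1$ and $0\le t\le1+R$. By (5.3), $g(x)\le g(y)+t/2$ for $t\ge0$. Hence

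$$\text{every point with }t\ge2g(y)\text{ has }\varphi\ge0. \tag{5.4}$$

Also $2g\le1$ on $Q$. All base points named below satisfy the condition in (5.4).

Divide successively at the directions $(q^2,0),\dots,(q^n,0),(q^1,0)$, each time dividing the child that keeps $d$. The last division gives two cones with edges $(q^1,0),\dots,(q^n,0)$ and one further edge. That edge is $d$ in the lower cone and $v^1$ in the upper cone. The cones split off earlier lie in $\{t\ge1\}$ and have $v^1$ as an edge.

Using (4.1), isolate $Z\cap\Delta$ in the lower cone and $\Delta$ in the upper cone. We now have $O(n^3)$ cones, of four kinds.

**(i) The lower cone with edges $d,(a^1,0),\dots,(a^n,0)$.** Divide it at $(a^1,-1),\dots,(a^n,-1)$, continuing with the child that keeps $d$. Each cone split off has base points among $(a^j,0)$ and $(a^j,1)$, in the hyperplane $s(y)=1$. The last cone has base points $(0,0)$ and $(a^j,0)$, in the hyperplane $t=0$. All these cones are deletable.

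**(ii) The other lower cones.** They contain no point with $y\in\operatorname{int}Z$. On $D$,

$$\zeta_i(y)\ge\eta s(x)-t/M-\omega t\ge\eta\bigl(s(y)-\delta t\bigr).$$

So they meet $D$ only where $s(y)\le\delta t$. They are deletable, with base point $(0,0)$ on the edge $d$ and $(\delta q,1)$ on each edge $(q,0)$.

**(iii) The upper cone $K^*$ with edges $v^1,(e^1,0),\dots,(e^n,0)$.** It is deletable, with base points $(q^1,1+R)$ and $(e^j,1)$ in the hyperplane $s(y)=1$.

**(iv) The other cones in $\{t\ge1\}$.** Their edge directions have the form $(q,\rho)$ with $q\in W$, and we call $\rho$ the slope. One edge is $v^1$, and the others have slopes in $[0,R_0]$.

Suppose that $(y,t)\in D\cap K_0$ satisfies $s(y)\ge\delta$ and $0\le t-1\le2R_0s(y)$. By (5.3), $y_i\ge\eta s(y)/2$ for all $i$. Since the entries of $q^1$ are at most $b$, the vector $y-(t-1)q^1/R$ is strictly positive. The point is therefore interior to $K^*$ relative to $\{t\ge1\}$, and lies in no cone of kind (iv).

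It follows that a subcone of a cone of kind (iv), with all slopes at most $2R_0$, meets $D$ only where $s(y)<\delta$. It is deletable, with base points $(\delta q,1+\delta\rho)$. A subcone with all slopes at least $2R_0$ is also deletable, with base points $(q,1+\rho)$.

To obtain such subcones, take for each edge other than $v^1$ the direction of slope $2R_0$ between that edge and $v^1$. Divide at these $n$ directions, continuing with the child that keeps $v^1$. The cones split off have all slopes at most $2R_0$, and the last cone has all slopes at least $2R_0$.

It remains to count. A radial division of a simplex can be arranged as at most $n$ divisions on edges, as far as obtaining one specified child is concerned: move the vertex to be replaced successively towards each of the other vertices. We need the stronger fact that the isolation of $\Delta$ in the upper cone uses only $O(n^2)$ edge divisions in all.

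This holds because $\Delta$ is a homothetic copy of $W$ with the same centre. Here is a direct verification. Put $u=(1-1/b)/n$. In the barycentric coordinates $\xi$ of $W$, the simplex $\Delta$ is given by $\xi_i\ge u$ for all $i$. Impose these $n$ inequalities one at a time. Each cuts the current simplex parallel to a facet and keeps the part containing the opposite vertex, which takes $n-1$ edge divisions.

With this choice there are $O(n^2)$ cones of kind (iv), each requiring $n$ further divisions. The lower cone requires $O(n^2)$ divisions in all. The total is $O(n^3)$, and Proposition 1 b) completes the proof. □

## 6. AN EXAMPLE IN FAVOUR OF THE PRISMATIC ALGORITHM

**Theorem 2.** *For every sufficiently large $n$ and every $H>0$ there are a program $(P)$, with $F=S_0$ a simplex and $f,g$ piecewise linear, a point $x^0\in\operatorname{int}F$, and $\varepsilon>0$ with the following properties.*

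*a) With $t_0=\infty$, the algorithm has a run that terminates exactly after $O(n^2)$ radial divisions.*

*b) For $\bar t<t_0\le\bar t+H$, every $\varepsilon$-cover with apex $(x^0,t_0)$ has at least $\exp(\alpha n)$ members.*

*Proof.* Let

$$F=S_0=[0,2q^1,\dots,2q^n],\qquad Z_{\eta/3}\cap\Delta=[\hat a^1,\dots,\hat a^n],\qquad \Pi=[2q^1,\hat a^1,\dots,\hat a^n].$$

For $G,\tau>0$, define

$$\psi(x)=\max_i\ \max\bigl\{0,\ \ s(x)-1-\tau,\ \ \eta s(x)-x_i,\ \ \eta/2+G(s(x)-1)-\zeta_i(x)\bigr\},$$

and put

$$E=\{\psi=0\},\qquad u^i=(1-\tau)\hat a^i+2\tau q^1,\qquad Q=\operatorname{conv}\{0,e^1,\dots,e^n,u^1,\dots,u^n\}.$$

Choose $G$ so large that $E\supset O_\eta\cap\{s\le\frac12\}$. Then choose $\tau\le\frac12$ so small that

$$u^i\in Z\ \text{ for all }i,\qquad Z_\eta\cap\{s=1+\tau\}\subset E, \tag{6.1}$$

and that $E\cap\{s\ge1\}$ lies in the interior of $\Pi$ relative to $\{s\ge1\}$. The last requirement can be met because $\zeta_i\ge\eta/2$ on this set, so that $x-2(s(x)-1)q^1\in\operatorname{int}Z_{\eta/3}$ there when $\tau$ is small. Note that $E\subset F$ and $Q\subset O$.

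*The short run.* Divide $S_0$ at $q^2,\dots,q^n,q^1$, each time dividing the child that keeps the vertex $0$. This gives the pyramids $\operatorname{conv}(0,W)$ and $\operatorname{conv}(2q^1,W)$, and further simplices in $\{s\ge1\}$.

By (4.1), isolate $\operatorname{conv}(0,\Delta)$ in the first pyramid and $\Pi$ in the second. Finally divide $\Pi$ at $u^1,\dots,u^n$, continuing with the child that keeps $2q^1$. This takes $O(n^2)$ divisions.

For every final simplex $S$, the set $S\cap E$ lies in a face of $S$ whose vertices belong to $Q$:

- The simplex $\operatorname{conv}(0,\Delta)$ and the simplices split off from $\Pi$ lie in $Q$.
- The last part $[2q^1,u^1,\dots,u^n]$ of $\Pi$ meets $E$ only in $[u^1,\dots,u^n]$.
- The other simplices in the first pyramid meet $E$ only in their vertex $0$.
- All remaining simplices miss $E$.

Hence the affine interpolant of $\operatorname{dist}(\cdot,Q)$ on $S$ vanishes on $S\cap E$. For a sufficiently large $M\ge1$, it is at most $M\psi$ on every $S$. Indeed, it suffices to check this at the finitely many vertices of the pieces of $S$ on which $\psi$ is affine. Put

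$$f=LM\psi,\qquad g=L\operatorname{dist}(\cdot,Q). \tag{6.2}$$

Then $g\le g_S\le f$ on each final simplex. Thus $\gamma^*=0$, all points of $E$ are optimal, and all final prisms are $0$-deletable.

*The lower bound.* We claim that, for large $L$, every $(1/L)$-cover with an apex $(x^0,t_0)\in\operatorname{int}D$ satisfying $\|x^0\|\le1/L$ and $t_0\le2$ has at least $\exp(2\alpha n)/(n+1)$ members.

Suppose that smaller covers exist for a sequence $L\to\infty$. For $y\in O_\eta\cap\Delta$ we have $f(y/2)=0$, and $f(2y)\ge3$ when $L\ge6$. So the graph contains a *target* $(\rho y,3)$ with $\frac12\le\rho\le2$. Discard the cones containing no target, and pass to limit vertices and limit functions $k(x)+\kappa t$ as in Section 5.

Write a target as a convex combination according to (2.1). Then $\sum_j\lambda_jt_j\le3$, so (5.2) applies. Since $x^0\to0$, the cones in $\mathbb R^n$ generated by the limit vertices of the individual members cover $O_\eta$.

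If a member contains the target $(x,3)$, then (2.1) and (2.2) give $h(x,3)\le h(x^0,t_0)$. Hence

$$0\le\kappa\le k(x^0)-k(x).$$

Because of the normalization, the limit function $k$ is not identically zero. It is nonnegative on $E$, since $E\times\{0\}\subset D$. It is nonpositive at the limit vertices, since $t_j\ge-1/L$. In particular $k(0)\ge0$. Consider the linear function

$$\tilde k(x)=k(x)-k(0)\Bigl(1-\frac{s(x)}{1+\tau}\Bigr).$$

It is nonpositive at the limit vertices, as $s\le1+\tau$ on $Q$. By (6.1), it is nonnegative on $Z_\eta$.

If $\tilde k\equiv0$, then $k(0)>0$, and all limit vertices lie in

$$Q\cap\{s=1+\tau\}=[u^1,\dots,u^n]\subset Z.$$

Discard these members. Each remaining cone has at most $n+1$ generators, all in $O$, and is separated from $Z_\eta$ by $\tilde k\not\equiv0$. If it has full dimension, Carathéodory's theorem writes it as a union of at most $n+1$ simplicial cones. We obtain fewer than $\exp(2\alpha n)$ such cones covering $O_\eta\setminus Z$, contrary to Proposition 4. This proves the claim.

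Fix a large $L$. Let $\ell$ be the linear function that agrees with $f$ at the vertices of $S_0$. Choose $x^0=\omega c\in E$ with $0<\omega\le1/L$ and $\ell(x^0)\le1$, and apply (2.3) with $\sigma=H$. Then $\bar t=0$, and the heights in $(0,H]$ come from heights at most $2$ covered by the claim. This gives b) for large $n$, and Proposition 1 b) gives a). □

## 7. THE LARGEST POSSIBLE COST OF MOVING THE APEX

The bounds of Theorems 1 and 2 hold for overlapping covers. In that setting their order cannot be increased.

**Theorem 3.** *For any program $(P)$, suppose that the starting cone for some height in $(\bar t,\infty]$ is covered by $N$ cones that have the same apex and are $\varepsilon$-deletable. Then, for every other height in $(\bar t,\infty]$, there is an $\varepsilon$-cover with at most*

$$(n+1)\,2^nN(N+n+1)$$

*members.*

*Proof.* Let $h_1,\dots,h_N$ be the functions (2.2) of the given cones, and put

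$$P=\{(x,t):x\in S_0,\ h_i(x,t)\ge0\ \forall i\}\supset D.$$

The starting cone contains $S_0\times(-\infty,\bar t\,]$. In the $i$-th cone, $h_i\le0$ at and beyond the base. Applying this to interior points of $P$ and taking closures, we see that the part of $P$ in the starting cone lies in the union of the parts of the cones cut off by their bases.

For a finite apex these parts are simplices. For prisms, truncate them at a sufficiently great height and split each into $n+1$ simplices. In either case $P\cap\{t\le\bar t\}$ is covered by at most $(n+1)N$ simplices of dimension $n+1$, on which $\varphi\ge\gamma^*-\varepsilon$ by concavity.

Intersect each of them with each of the $N+n+1$ hyperplanes defining $P$. Such a section is either a face, or is projectively equivalent to a product of two simplices joined with a possibly empty simplex. The staircase triangulation splits a product of simplices of dimensions $i$ and $j$ into $\binom{i+j}{i}$ simplices [3]. So every section is a union of at most $2^n$ simplices.

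Each resulting $n$-simplex lies in a hyperplane having $D$ on one side. It is therefore the base of an $\varepsilon$-deletable cone with the new apex, unless the new height is $\infty$ and the simplex is vertical.

A ray from the new apex through $D\cap\{t\le\bar t\}$ leaves $P$ at a height at most $\bar t$, and hence meets one of the sections. For infinite height, read "downward vertical line" for "ray". The union of these rays is convex, has full dimension, and contains the graph. We may therefore discard the degenerate cones, and the others form the required cover. □

We close with three remarks.

a) Apply Theorem 3 to the short runs of Theorems 1 and 2. At each unfavourable height, the smallest $\varepsilon$-cover has $2^{\Theta(n)}$ members. By Proposition 1, every run at such a height needs at least $(\exp(\alpha n)-1)/n$ divisions to reach accuracy $\varepsilon$. Theorem 3 does not give a matching upper bound for partitions obtained by radial divisions.

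b) Theorem 2 cannot hold with one $\varepsilon>0$ for all finite heights. Take a partition into $0$-deletable prisms and lower their bases by $\varepsilon/2$. The bases are then disjoint from $D$, and $\varphi>\gamma^*-\varepsilon$ at their vertices. Both properties persist under small perturbations. So the cones over the same simplices are $\varepsilon$-deletable once $t_0$ is large enough. Theorem 1 shows that choosing so high an apex can itself cost an exponential factor.

c) The constant $\alpha$ is very small, and $\eta$, $L$ and $\varepsilon$ come from compactness arguments. We claim no bounds on the coefficients of the examples, nor that a standard division rule finds the short runs.
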